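# Iterated Variability Approximation: Recovering Divergence-Based Distributionally Robust Optimization with log log n Directed Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) over a $\phi$-divergence ball can generalize much better than empirical optimization (EO). Lam and Lakhnichi proposed to obtain this benefit by perturbing the EO solution once, assuming smoothness, curvature and positive variance. We determine how many perturbations are needed without these assumptions. For every bounded convex Lipschitz loss, $k$ EO solves, with penalties built from one covariance matrix each, solve the DRO problem of radius $\rho$ to accuracy $O(\rho^{1-2^{-k}})$. The constant is independent of the dimension and the distribution. With $n$ observations, about $\log_2\log n$ solves therefore recover the variance-adaptive generalization bound of DRO. The exponent $1-2^{-k}$ is optimal for every $k$, both for the robust objective and for the excess risk. The lower bounds hold even if each of the $k$ rounds contains exponentially many solves with arbitrary weights and penalties.

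## 1 Introduction

Consider minimizing $Z(x)=\mathbb E_P[\ell(x,\zeta)]$ over a convex set $\mathcal X\subset\mathbb R^d$. We call this the EO problem, since $P$ is typically an empirical distribution. Its divergence-based robust counterpart is

$$\min_{x\in\mathcal X}\Big\{Z^{\rm DRO}(\rho,x):=\sup_{Q\ll P:\ D_\phi(Q\|P)\le\rho}\mathbb E_Q[\ell(x,\zeta)]\Big\},\qquad D_\phi(Q\|P)=\mathbb E_P\Big[\phi\Big(\frac{dQ}{dP}\Big)\Big].$$

The statistical appeal of this problem comes from its closeness to the variance-regularized objective [6, 7, 9]

$$Z^{\rm Reg}(x)=Z(x)+\lambda\,{\rm sd}_P(\ell(x,\zeta)),\qquad \lambda=\sqrt{2\rho/\phi''(1)},\tag{1}$$

where sd denotes standard deviation. Duchi and Namkoong [6], building on [13], showed that DRO has excess risk of order $d\log n/n$ when the loss has zero variance at the optimum. EO can have excess risk of order $n^{-1/2}$ in the same situation. To inherit this advantage it suffices to solve the DRO problem to accuracy $O(\rho)$.

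On the computational side, one can use a dedicated DRO algorithm [4, 12] or reuse an EO solver. The online reduction of Ben-Tal, Hazan, Koren and Mannor [1] calls the solver on reweighted data. For a $\chi^2$ ball, it reaches accuracy $O(\rho)$ in $O(1/\rho)$ calls. The fast variability approximation (FVA) of Lam and Lakhnichi [10] calls the solver once and then takes a Newton-type step. Lam and Wang [11] study the asymptotic statistical effects of perturbing the EO solution more generally.

**Table 1: Reaching accuracy $O(\rho)$ with an EO solver**

| Approach | Change made to EO | Losses | Sequential solves |
|---|---|---|---|
| FVA [10] | Newton-type step | Smooth, with curvature and positive variance | 1, with instance-dependent error constant |
| Online reduction [1] | Weights | Convex, Lipschitz | $O(1/\rho)$ |
| **This work, upper bound** | Convex penalty | Convex, Lipschitz | $\log_2\log(1/\rho)+O(1)$ |
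| **This work, lower bound** | Any weights and penalties | Convex, Lipschitz, $C^\infty$ | $\log_2\log(1/\rho)-O(1)$ |

The assumptions of FVA exclude the cases where DRO helps most. If $Z$ grows like $\frac\mu2\|x-x^*\|^2$ away from its minimizer $x^*$ and the loss is 1-Lipschitz, then $x^*$ itself minimizes (1) up to $\lambda^2/(2\mu)=O(\rho)$. Improvements in rate occur for flat objectives with small variance at the optimum. This leads to our question: *How many directed perturbations of EO are needed to reproduce the robustness and the generalization of DRO on every convex problem?*

## 2 Iterated Variability Approximation: Basic Ideas

We call our method *iterated variability approximation (IVA)*. For differentiable losses, it starts from an EO solution $x_1$ and computes

$$x_{k+1}\in\arg\min_{x\in\mathcal X}\Big\{Z(x)+\lambda\sqrt{v_k+2c_k^\top(x-x_k)+(x-x_k)^\top\Sigma_k(x-x_k)}\Big\}.\tag{2}$$

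Here $v_k={\rm Var}_P(\ell)$, $c_k={\rm Cov}_P(\ell,\nabla_x\ell)$ and $\Sigma_k={\rm Cov}_P(\nabla_x\ell)$ are evaluated at $x_k$. The square root is the standard deviation of the linearized loss, so it is convex. FVA is obtained from the first such step by linearizing the square root and replacing $Z$ with its quadratic model.

We work under the following conditions, in which the constants are normalized to one.

**Assumption 1** (Conditions on the Loss and the Divergence)**.**

1. *$\mathcal X$ is compact and convex, with diameter at most 1 in some norm on $\mathbb R^d$.*
2. *$\ell(\cdot,\zeta)$ is convex and 1-Lipschitz on $\mathbb R^d$ in that norm, and takes values in $[0,1]$ on $\mathcal X$.*
3. *$\phi:[0,\infty)\to[0,\infty]$ is convex and is $C^3$ near 1, with $\phi(1)=0$ and $\phi''(1)>0$.*

The general form of IVA allows nondifferentiable losses and inexact solves. Set

$$\varepsilon_k=(6\lambda^2)^{1-2^{-k}},\qquad r_0\equiv0 .$$

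In round $k\ge1$, minimize $Z+r_{k-1}$ to duality gap $\varepsilon_k$. That is, obtain $x_k\in\mathcal X$ and affine functions $a_k(\cdot,\zeta)$ such that, for all $x\in\mathcal X$,

$$0\le \ell(x,\zeta)-a_k(x,\zeta)\le2,\qquad Z(x_k)+r_{k-1}(x_k)\le \mathbb E_P[a_k(x,\zeta)]+r_{k-1}(x)+\varepsilon_k.\tag{3}$$

Then set $r_k(x)=\lambda\,{\rm sd}_P(a_k(x,\zeta))$.

Any average of tangent planes at points of $\mathcal X$ meets the first condition in (3). An exact minimizer meets the second, using the tangent planes from its optimality condition, because subdifferential and expectation commute [16, Chapter 7]. For differentiable losses this choice gives (2).

**Theorem 1** (Worst-Case Performance of IVA)**.** *Suppose Assumption 1 holds, $0<\rho\le1$ and $6\lambda^2\le1/4$. For every $k\ge1$,*

$$Z^{\rm Reg}(x_k)-\min_{\mathcal X}Z^{\rm Reg}\le6\varepsilon_k,\qquad Z^{\rm DRO}(\rho,x_k)-\min_{\mathcal X}Z^{\rm DRO}(\rho,\cdot)\le C_\phi\,\rho^{1-2^{-k}},$$

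*where $C_\phi$ depends only on $\phi$. Both gaps are $O(\rho)$ after $K=\lceil\log_2\log_2(1/(6\lambda^2))\rceil$ rounds.*

The successive gaps are of order $\rho^{1/2},\rho^{3/4},\rho^{7/8},\dots$ After $K$ rounds, the expected loss under every distribution in the ball is at most the DRO optimal value plus $O(\rho)$. This is the guarantee of [10, Theorem 1], now uniform over all problems satisfying Assumption 1.

The reason is as follows. The linearization error $\ell-a_k$ is bounded and nonnegative, so its standard deviation is at most of the order of the square root of its mean. Optimality of $x_k$ bounds that mean by the suboptimality of $x$, however far $x$ is from $x_k$. If the current gap is $\varepsilon$, the new penalty is therefore accurate to $O(\lambda\sqrt\varepsilon)$ at all near-optimal points.

Linearizing inside a convex outer function is the Gauss–Newton, or prox-linear, principle [2, 5], whose usual analysis needs a smooth inner map. The nonnegativity of the linearization error was used in [3] to study the sample complexity of EO.

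We next show that no other use of an EO solver is faster. Let $P$ be supported on $n$ scenarios. A method knows $\mathcal X$ and the scenario probabilities, and accesses the losses only through the following operation.

**Definition 1** ($k$-Round Methods)**.** *A solve takes weights $w\in\mathbb R^n_+$ and a proper lower semicontinuous penalty $r:\mathcal X\to\mathbb R\cup\{\infty\}$. It returns the lexicographically smallest minimizer of*

$$\sum_{e=1}^n w_e\,\ell(x,\zeta_e)+r(x),$$

*together with the value and all derivatives of every $\ell(\cdot,\zeta_e)$ at that point. A $k$-round method, possibly randomized, requests solves in $k$ successive batches and then outputs any point $\hat x\in\mathcal X$.*

The penalty need not be convex. Taking it to be infinite outside one point evaluates the losses at that point. Iteration (2) is a $k$-round method with one solve per round.

**Theorem 2** (Optimality of Every Exponent)**.** *Let $\phi$ satisfy Assumption 1. There is $c_\phi>0$ with the following property. Let $k,B\ge1$ and $0<\rho^{2^{-k}}\le c_\phi$. For every $k$-round method using at most $B$ solves, there is an instance satisfying Assumption 1, with $C^\infty$ losses and $d=(k+1)\lceil64\log(8kB)\rceil$, on which*

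$$Z^{\rm DRO}(\rho,\hat x)-\min_{\mathcal X}Z^{\rm DRO}(\rho,\cdot)\ge c_\phi\,\rho^{1-2^{-k}}$$

*with probability at least $1/2$.*

The condition on $\rho$ fails only when $\rho^{1-2^{-k}}$ is already $O(\rho)$. Theorems 1 and 2 thus show that accuracy $O(\rho)$ takes exactly $\log_2\log(1/\rho)+O(1)$ rounds. A similar doubly logarithmic number of rounds arises in batched bandit problems [15].

## 3 Data-Driven Iterated Variability Approximation

Now let $P$ be unknown, and let $P_n$ be the empirical distribution of $n$ independent observations. Write $\hat x_k$ for the iterates of IVA applied to $P_n$. The function $Z$ continues to denote the expected loss under $P$.

**Theorem 3** (Generalization of IVA)**.** *Suppose Assumption 1 holds. For $\delta\in(0,1)$, let $t=d\log(3n)+\log(4/\delta)$, assume $n\ge48t$, and take $\lambda=\sqrt{2t/n}$. With probability at least $1-\delta$, for all $k\ge1$,*

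$$Z(\hat x_k)\le\min_{x\in\mathcal X}\Big\{Z(x)+2\sqrt{\frac{2t\,{\rm Var}_P(\ell(x,\zeta))}{n}}\Big\}+C\Big(\frac tn\Big)^{1-2^{-k}},$$

*where $C$ is a universal constant.*

At $k=K\le\lceil\log_2\log_2 n\rceil$, the remainder is $O(t/n)$. This is the form of the oracle inequality that [6] proves for DRO.

A method might conceivably achieve this generalization in fewer rounds without approximating the DRO objective. The next theorem rules this out.

**Theorem 4** (Rounds Needed for Generalization)**.** *There is a universal $c>0$ with the following property. Let $k,B,N,n$ be positive integers with $N\ge64\log(8kB)$ and $(N/n)^{2^{-k}}\le c$. Consider any $k$-round method applied to $P_n$ with at most $B$ solves. There is an instance satisfying Assumption 1, with $C^\infty$ losses and $d=(k+1)N$, in which a minimizer $x^*$ of $Z$ has ${\rm Var}_P(\ell(x^*,\zeta))=0$ and*

$$Z(\hat x)-Z(x^*)\ge c\Big(\frac{d}{(k+1)n}\Big)^{1-2^{-k}}$$

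*with probability at least $1/2$.*

At constant confidence, Theorems 3 and 4 match up to a factor $O(k\log n)$. The DRO bound on these instances is $O(d\log n/n)$, and attaining it requires $(n/N)^{2^{-k}}=O(k\log n)$. Taking $N=\lceil\sqrt n\rceil$ shows that any method with polynomially many solves needs $(1-o(1))\log_2\log n$ rounds.

FVA and its bootstrap version in [10], with outputs mapped into $\mathcal X$, are one-round methods. Their worst-case excess risk is therefore at least of order $\sqrt{d/n}$ in the range of Theorem 4, even for smooth losses. This does not contradict [10], whose assumptions on curvature and variance exclude these instances.

## 4 Computational Comparisons

Each IVA subproblem is an ordinary expected loss plus a deterministic convex penalty with Lipschitz constant $O(\lambda)$. Unlike the robust objective, it has unbiased single-sample subgradients. The penalty is described by one $(d+1)\times(d+1)$ covariance matrix, which takes $O(nd^2)$ operations to form. No Hessian of the loss is needed.

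The early rounds can also be solved coarsely. The definition of $K$ gives $\varepsilon_{K-j}\ge6\lambda^2\,2^{2^{j-1}}$ for $0\le j<K$. Suppose the solver reaches duality gap $\varepsilon$ at a cost proportional to $\varepsilon^{-p}$, for some $p>0$. Then

$$\sum_{k=1}^K\varepsilon_k^{-p}\le(6\lambda^2)^{-p}\sum_{j\ge0}2^{-p2^{j-1}}=O(\rho^{-p}).$$

All $K$ solves together thus cost a constant multiple of one solve at accuracy $\rho$.

The method can also be run with a solver that accepts only quadratic penalties.

**Proposition 1** (Quadratic Penalties Suffice)**.** *Under the conditions of Theorem 1, each round can be carried out with at most $\log_2(1/\lambda)$ exact minimizations of $Z$ plus a convex quadratic, each returning the tangent planes from its optimality condition.*

Reweighting and linear penalties cannot replace the quadratic term for methods that combine the solutions they receive. This follows from the standard sparsity argument for Frank–Wolfe methods [8]. Let $\mathcal X$ be the simplex in $\mathbb R^{4B}$ and $\ell=(1+\zeta^\top x)/2$, with $\zeta$ uniform on $\{\pm1\}^{4B}$. Then $Z^{\rm Reg}(x)=(1+\lambda\|x\|_2)/2$, and every solve with a linear penalty returns a vertex. A feasible affine combination of $B$ vertices has gap at least $\lambda/(4\sqrt B)$. Such methods therefore need $\Omega(1/\rho)$ solves to reach accuracy $O(\rho)$.

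Our results concern accuracies down to order $\rho$, and we make no claim below that scale. Appendix A proves Theorems 1 and 3 and Proposition 1. Appendix B proves Theorems 2 and 4.

## A Derivation of the Performance Guarantees

We first record a uniform version of the variance expansion. The $\chi^2$ case appears in [6].

Let $\kappa=1/\phi''(1)$, so that $\rho=\lambda^2/(2\kappa)$, and let $\psi(z)=\sup_{v\ge-1}\{zv-\phi(1+v)\}$. Since $\phi'(1)=0$ and $\phi''(1)>0$, the function $\psi$ is $C^3$ near 0, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\kappa$. By Taylor's theorem there is $A\ge1$, depending only on $\phi$, such that

$$\phi(1+v)\le\frac{v^2}{2\kappa}(1+A|v|),\qquad \psi(v)\le\frac{\kappa v^2}2(1+A|v|)\qquad\text{for }|v|\le1/A.\tag{4}$$

**Lemma 1.** *For every $x\in\mathcal X$, we have $-A\lambda^2\le Z^{\rm DRO}(\rho,x)-Z^{\rm Reg}(x)\le A\rho$.*

*Proof.* Let $Y=\ell(x,\zeta)-Z(x)$ and $\sigma^2=\mathbb E_P[Y^2]$. Note that $|Y|\le1$.

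For the upper bound, put $\nu=\kappa\sigma/\lambda+A$. If $Q$ is in the ball and has density $q$, Fenchel's inequality and (4) give

$$\mathbb E_Q[Y]=\mathbb E_P[(q-1)Y]\le\nu\rho+\nu\,\mathbb E_P[\psi(Y/\nu)]\le\nu\rho+\frac{\kappa\sigma^2}{2\nu}\Big(1+\frac A\nu\Big).$$

The first term equals $\lambda\sigma/2+A\rho$. The second equals $\frac{\lambda\sigma}2(1-A/\nu)(1+A/\nu)\le\lambda\sigma/2$.

For the lower bound, put $\beta=1/(\sigma/\lambda+A)$, so that $\beta\sigma=\lambda(1-A\beta)\le\lambda$. Then $1+\beta Y$ is a density, and by (4) its divergence is at most $\rho(1-A\beta)^2(1+A\beta)\le\rho$. Under this density, $Y$ has mean $\beta\sigma^2=\lambda\sigma-A\lambda\beta\sigma\ge\lambda\sigma-A\lambda^2$. ∎

**Proof of Theorem 1.** Write $r(x)=\lambda\,{\rm sd}_P(\ell(x,\zeta))$ and $\Delta(x)=Z^{\rm Reg}(x)-\min_{\mathcal X}Z^{\rm Reg}$. We prove by induction on $k$ that

$$|r_{k-1}(x)-r(x)|\le\tfrac12\Delta(x)+\varepsilon_k\qquad\text{for all }x\in\mathcal X.\tag{5}$$

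For $k=1$ this holds because $0\le r\le\lambda/2\le\varepsilon_1$.

Assume (5) for some $k$, and let $R_k(x)=\mathbb E_P[\ell(x,\zeta)-a_k(x,\zeta)]\ge0$. Apply (3), and then (5) at both $x$ and $x_k$:

$$\begin{aligned}R_k(x)&\le(Z+r_{k-1})(x)-(Z+r_{k-1})(x_k)+\varepsilon_k\\&\le\tfrac32\Delta(x)-\tfrac12\Delta(x_k)+3\varepsilon_k.\end{aligned}\tag{6}$$

Standard deviation is a seminorm, and $0\le\ell-a_k\le2$. Hence

$$|r_k(x)-r(x)|\le\lambda\sqrt{\mathbb E_P[(\ell(x,\zeta)-a_k(x,\zeta))^2]}\le\lambda\sqrt{2R_k(x)}\le\lambda\sqrt{6\varepsilon_k+3\Delta(x)}.$$

By concavity of the square root, the right side is at most

$$\lambda\sqrt{6\varepsilon_k}+\frac{3\lambda}{2\sqrt{6\varepsilon_k}}\Delta(x)\le\varepsilon_{k+1}+\tfrac14\Delta(x),$$

where we used $\varepsilon_{k+1}=\lambda\sqrt{6\varepsilon_k}$ and $\varepsilon_k\ge6\lambda^2$. This completes the induction.

Evaluating (6) at a global minimizer of $Z^{\rm Reg}$ gives $\Delta(x_k)\le6\varepsilon_k$. By Lemma 1, the DRO gap is at most $6\varepsilon_k+A(\rho+\lambda^2)\le C_\phi\rho^{1-2^{-k}}$. Finally, $2^K\ge\log_2(1/(6\lambda^2))$ gives $\varepsilon_K\le12\lambda^2$. ∎

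**Proof of Theorem 3.** The concentration step follows [6, 13]. Let $Z_n(x)$ be the empirical mean of the loss, and let $\sigma(x)$ and $\sigma_n(x)$ be its standard deviations under $P$ and $P_n$. For fixed $x$, Bernstein's inequality and [13, Theorem 10] give, respectively,

$$|Z_n(x)-Z(x)|\le\sigma(x)\sqrt{\frac{2t}n}+\frac t{3n},\qquad \Big|\sqrt{\tfrac n{n-1}}\,\sigma_n(x)-\sigma(x)\Big|\le\sqrt{\frac{2t}{n-1}}.$$

Each inequality fails with probability at most $2e^{-t}$.

Take a union bound over a $1/n$-net of $\mathcal X$ with at most $(3n)^d$ points. The functions $Z,Z_n,\sigma,\sigma_n$ are 1-Lipschitz, and $1/n\le\lambda^2$. So with probability at least $1-\delta$,

$$|Z_n-Z|\le\lambda\sigma+C_1\lambda^2,\qquad|\sigma_n-\sigma|\le C_1\lambda\qquad\text{on }\mathcal X,$$

for a universal $C_1$. On this event, Theorem 1 applied to $P_n$ gives, for every $x\in\mathcal X$,

$$\begin{aligned}Z(\hat x_k)&\le Z_n(\hat x_k)+\lambda\sigma_n(\hat x_k)+2C_1\lambda^2\\&\le Z_n(x)+\lambda\sigma_n(x)+6\varepsilon_k+2C_1\lambda^2\\&\le Z(x)+2\lambda\sigma(x)+6\varepsilon_k+4C_1\lambda^2.\end{aligned}$$

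Since $\lambda^2\le\varepsilon_k\le12(t/n)^{1-2^{-k}}$, the theorem follows. ∎

**Proof of Proposition 1.** Round 1 has no penalty. For $k\ge2$, write $r_{k-1}=\lambda h$. Then $h^2$ is a convex quadratic, and $h\le3/2$ on $\mathcal X$ because $a_{k-1}\in[-2,1]$ there.

For $\tau>0$, let $y_\tau$ minimize $Z+\lambda h^2/(2\tau)$ over $\mathcal X$. Let $a^\tau$ be the tangent planes from its optimality condition, and put $h_\tau=h(y_\tau)$. Cauchy–Schwarz gives $\frac12\nabla(h^2)(y_\tau)^\top(x-y_\tau)\le h_\tau(h(x)-h_\tau)$. The optimality condition therefore implies

$$Z(y_\tau)\le\mathbb E_P[a^\tau(x,\zeta)]+\frac{\lambda h_\tau}\tau\big(h(x)-h_\tau\big)\qquad\text{for all }x\in\mathcal X.$$

If $h_\tau\le\tau$, the pair $(y_\tau,a^\tau)$ thus satisfies (3) with gap at most $\lambda h_\tau(1-h_\tau/\tau)\le\lambda(\tau-h_\tau)$.

Adding the optimality inequalities for two values of $\tau$ shows that $h_\tau$ is nondecreasing in $\tau$. Bisect the interval $[\tau_-,\tau_+]=[0,3/2]$, keeping $h_{\tau_+}\le\tau_+$ and either $\tau_-=0$ or $h_{\tau_-}>\tau_-$. Then $h_{\tau_+}\ge\tau_-$, so the gap at $\tau_+$ is at most $\lambda(\tau_+-\tau_-)$. After $\lceil\log_2(1/(4\lambda))\rceil$ bisections, this is at most $6\lambda^2\le\varepsilon_k$. Counting the solve at $\tau=3/2$, the total is at most $\log_2(1/\lambda)$. ∎

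## B Derivation of the Lower Bounds

Both lower bounds use a chain of hidden levels that are revealed one per round, as in [14, 17]. Here a single solve with the right weights would traverse the whole chain. We therefore hide those weights as well, and control arbitrary penalties by a counting argument.

### B.1 The losses

Let $b=1/400$. Let $H$ be the convolution of $z\mapsto\max(z,0)$ with an even $C^\infty$ density supported in $[-b/2,b/2]$. Then $H$ is convex, nondecreasing and 1-Lipschitz. Also $H(z)\ge\max(z,0)$, with equality when $|z|\ge b/2$.

Take $\mathcal X=[-1,1]^{(k+1)\times N}$ with the norm $\|x\|_\infty/2$. For a hidden array $\theta\in\{\pm1\}^{(k+1)\times N}$ with rows $\theta_j$, define

$$m_0(x)=1,\qquad m_j(x)=\frac1N\sum_{i=1}^N\theta_{ji}x_{ji},\qquad z_j(x)=m_{j-1}(x)-1+2b.$$

A scenario is either null or a triple $(j,i,s)$. We call $j\in\{1,\dots,k+1\}$ its *level*, $(j,i)$ its *cell*, and $s\in\{\pm1\}$ its *sign*. Set $\ell=\frac12+\frac16f$, where $f=0$ for the null scenario and

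$$f(x;j,i,s)=H\big(z_j(x)+sb\,\theta_{ji}x_{ji}\big)+\frac{1-s}2H(z_j(x))-3b.$$

The function $f$ is convex, $C^\infty$ and 3-Lipschitz for $\|\cdot\|_\infty$, and $|f|\le3b$ on $\mathcal X$. So Assumption 1 holds. Substitution gives three further properties.

* **(P1)** At $x=\theta$, we have $f=0$ in every scenario.
* **(P2)** We always have $f\ge-3b$. If $x\in\mathcal X$ and $m_{j-1}(x)\le1-4b$, then $f\equiv-3b$ near $x$ in every scenario of level $j$.
* **(P3)** $f(x;j,i,s)\ge\frac{3-s}2(m_{j-1}(x)-1)+sb(\theta_{ji}x_{ji}-1)$.

### B.2 One level per round

Fix a list of scenarios whose cells are known to the method. Draw $\theta$ uniformly. Draw the signs independently of $\theta$ and independently across cells. Call a cell *balanced* if, for every fixed weight vector $w$,

$$\Pr\Big(\sum_{e\text{ in the cell}}w_es_e\ge0\Big)\ge\frac14 .$$

**Lemma 2.** *Suppose that at least $N/2$ cells are balanced at each level $j\le k$, and that $N\ge64\log(8kB)$. Then the output of any $k$-round method with at most $B$ solves satisfies $m_{k+1}(\hat x)\le1/2$ with probability at least $3/4$.*

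*Proof.* Condition on the internal randomness of the method. Define the *$j$-truncated instance* by replacing $f$ with the constant $-3b$ at all levels above $j$. It depends only on $\theta_1,\dots,\theta_j$ and on the signs at levels up to $j$.

Consider a simulated run in which round $j$ is answered from the $j$-truncated instance. The requests of round $j$ then depend only on levels below $j$. Condition on those levels, and fix one request $(w,r)$ of round $j$, with answer $x$.

*Step 1: the answer cannot align with $\theta_j$.* Condition also on the signs at level $j$. Let $W_i^\pm$ be the total weight on scenarios of cell $(j,i)$ with sign $\pm1$, and let $S=\{i:W_i^+\ge W_i^-\}$. The truncated objective is

$$\Phi(y)=G(y)+\frac16\sum_{i=1}^N\Big[W_i^+H\big(z_j(y)+b\theta_{ji}y_{ji}\big)+W_i^-H\big(z_j(y)-b\theta_{ji}y_{ji}\big)\Big],$$

where neither $G$ nor $z_j$ depends on $\theta_j$. Define the set of mistakes

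$$M=\{i\in S:\theta_{ji}x_{ji}\le0\}.$$

Fix the entries of $\theta_j$ outside $S$. We claim that the map $\theta_j\mapsto(M,\theta_j|_M)$ is injective.

Suppose that $\theta_j\ne\theta_j'$ have the same image, with objectives $\Phi,\Phi'$ and answers $x,x'$. They differ on a nonempty set $I\subseteq S\setminus M$. For $i\in I$ we thus have $\theta_{ji}x_{ji}>0$ and $\theta'_{ji}x'_{ji}>0$. Since $H$ is nondecreasing,

$$\Phi(x)-\Phi'(x)=\frac16\sum_{i\in I}(W_i^+-W_i^-)\Big[H\big(z_j(x)+b\theta_{ji}x_{ji}\big)-H\big(z_j(x)-b\theta_{ji}x_{ji}\big)\Big]\ge0 .$$

Symmetrically, $\Phi'(x')\ge\Phi(x')$. Together with optimality, this gives

$$\Phi(x)\ge\Phi'(x)\ge\Phi'(x')\ge\Phi(x')\ge\Phi(x).$$

So $x$ and $x'$ both minimize both objectives, and the lexicographic rule forces $x=x'$. But $x_{ji}$ and $x'_{ji}$ have opposite signs for $i\in I$. This contradiction proves the claim.

By the claim, at most $\binom{|S|}{l}2^l$ of the $2^{|S|}$ choices of $\theta_j|_S$ have $|M|=l$. Averaging over $\theta_j$,

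$$\mathbb E_{\theta_j}\big[4^{-|M|}\big]\le2^{-|S|}\sum_l\binom{|S|}{l}2^{-l}=(3/4)^{|S|}.$$

Now average over the signs at level $j$. The events $\{i\in S\}$ are independent, and at least $N/2$ of them have probability at least $1/4$. Hence $\mathbb E[4^{-|M|}]\le(15/16)^{N/2}\le e^{-N/32}$. Since $m_j(x)\le1-|M|/N$, Markov's inequality gives

$$\Pr\big(m_j(x)>1-4b\big)\le\Pr\big(|M|<4bN\big)\le4^{4bN}e^{-N/32}\le e^{-N/64}.$$

*Step 2: the simulated run is the true run.* For $l>j$, the answer $x$ is independent of $\theta_l$, so Hoeffding's inequality gives $\Pr(m_l(x)>1-4b)\le e^{-N/64}$. Thus, except with probability $kBe^{-N/64}$, every answer $x$ in every round $j$ satisfies $m_l(x)\le1-4b$ for all $j\le l\le k$.

On this event, (P2) shows that the true objective dominates the truncated one and equals it at $x$. The true set of minimizers therefore contains $x$ and is contained in the truncated set of minimizers. So $x$ is also the true answer. By (P2), the reported values and derivatives agree as well. By induction over the rounds, the two runs coincide.

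*Step 3: the output.* The simulated output is independent of $\theta_{k+1}$, so it has $m_{k+1}>1/2$ with probability at most $e^{-N/8}$. The total failure probability is at most $(kB+1)e^{-N/64}\le1/4$. ∎

### B.3 The scenario probabilities

For $\gamma\in(0,1)$ and $\alpha\in(0,1/2]$, define

$$p_j=\alpha\,2^{j-k-1}\gamma^{1-2^{-(j-1)}}\quad(1\le j\le k+1),$$

$$u_j=\frac{2p_{j+1}}{bp_j}=\frac4b\gamma^{2^{-j}}\quad(1\le j\le k),\qquad u_{k+1}=1.$$

Assume $\gamma^{2^{-k}}\le b/4$, so that every $u_j\le1$. Direct calculation gives

$$\sum_{j=1}^{k+1}p_j\le1,\qquad p_{k+1}=\alpha\gamma^{1-2^{-k}},\qquad\sum_{j=1}^kp_ju_j^2\le\frac{16\alpha\gamma}{b^2}.\tag{7}$$

Let $Q$ give probability $p_j/N$ to each cell $(j,i)$, with a sign of conditional mean $-u_j$. Put the remaining mass on the null scenario. By (P3) and $m_j\le1$ on $\mathcal X$,

$$\mathbb E_Q[f(x;\zeta)]\ge\sum_{j=1}^{k+1}p_j\big[-2(1-m_{j-1}(x))+bu_j(1-m_j(x))\big].$$

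The sum telescopes, because $m_0=1$ and $bu_jp_j=2p_{j+1}$ for $j\le k$. Hence, for all $x\in\mathcal X$,

$$\mathbb E_Q[\ell(x,\zeta)]-\frac12\ge\frac{b\alpha}6\,\gamma^{1-2^{-k}}\big(1-m_{k+1}(x)\big)\ge0.\tag{8}$$

**Proof of Theorem 2.** Take $\gamma=\rho$, $\alpha=\min\{1/2,\kappa b^2/16\}$ and $N=\lceil64\log(8kB)\rceil$. Let $c_\phi=\min\{b/(4A),\,b\alpha/12\}$, with $A$ as in (4). The hypothesis on $\rho$ gives $u_j\le1/A$ for $j\le k$.

Define $P$ as follows. Each cell of level $j\le k$ contains two scenarios of mass $p_j/(2N)$, which receive opposite signs in uniformly random order. Each cell of level $k+1$ contains one scenario of mass $p_{k+1}/N$ and sign $-1$. The null scenario takes the remaining mass. By symmetry, all cells of level $j\le k$ are balanced.

The density $dQ/dP$ equals $1-su_j$ at levels $j\le k$ and 1 elsewhere. By (4) and (7),

$$D_\phi(Q\|P)\le\frac1\kappa\sum_{j=1}^kp_ju_j^2\le\rho.$$

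So $Z^{\rm DRO}(\rho,x)\ge\mathbb E_Q[\ell(x,\zeta)]$, while $Z^{\rm DRO}(\rho,\theta)=1/2$ by (P1). By Lemma 2 and (8), the DRO gap of $\hat x$ is at least $\frac{b\alpha}{12}\rho^{1-2^{-k}}$ with probability at least $3/4$. By averaging, the same holds for some fixed choice of $\theta$ and the signs. ∎

**Proof of Theorem 4.** Take $\gamma=N/n$, $\alpha=b^2/2048$ and $c=b\alpha/12\le b/4$. Let $Q$ be the data-generating distribution. By (P1) and (8), the point $x^*=\theta$ minimizes the expected loss and has zero variance.

Let $n_{ji}$ be the number of observations in cell $(j,i)$. By (7),

$$\mathbb E\Big[\sum_{j\le k}\sum_i n_{ji}u_j^2\Big]\le\frac N{128}.$$

So the sum is at most $N/32$ with probability at least $3/4$. Condition on any assignment of observations to cells for which this holds. At each level $j\le k$, at least half of the cells then satisfy $n_{ji}u_j^2\le1/16$.

Given the assignment, the signs are independent. A sign of mean $-u_j$ has Kullback–Leibler divergence at most $u_j^2$ from a uniform sign. By Pinsker's inequality, the signs in a cell with $n_{ji}u_j^2\le1/16$ are within total variation distance $\sqrt{1/32}<1/4$ of independent uniform signs. A weighted sum of uniform signs is nonnegative with probability at least $1/2$, so every such cell is balanced.

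Lemma 2 and (8) now give

$$Z(\hat x)-Z(x^*)\ge c\,(N/n)^{1-2^{-k}}$$

with probability at least $(3/4)^2>1/2$. By averaging, this holds for some fixed $\theta$. Since $N=d/(k+1)$, the theorem follows. ∎
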